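\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Ga}{\mathcal{G}_\alpha}
\newcommand{\KL}{\mathrm{KL}}
\begin{document}

\title{When Is the Maximum Likelihood Plug-in Efficient?\\ Optimal Rates under Nonresponse\\ and a Threshold at Dimension Four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract}

We study the empirical Bayes model of nonresponse in which $\kappa$ people are approached in each of $n$ strata and the respondents choose among $d$ answers. The response probability $\pi$ and the answer probabilities of a stratum are drawn from an unknown, unidentifiable distribution $G$. Over the class $G(\pi\le x)\le Ax^\alpha$, the minimax error for a population proportion is of order $n^{-1/2}+\{\kappa\min(\kappa,\log n)\}^{-\alpha}$. If $d\le3$ or $\alpha<1$, plugging in any maximum likelihood estimator of $G$ attains this rate for all $n$ and $\kappa$, without tuning. The plug-in is then also efficient whenever any estimator is, efficiency meaning uniform equivalence to the average of the latent proportions. For all other $(d,\alpha)$ this efficiency property fails, and for $d\ge5$, $\alpha\ge1$, so does rate optimality. The same threshold in $d$ governs smooth functionals of multinomial mixtures.

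\noindent\emph{Some key words:} Empirical Bayes; incidental parameters; minimax rate; nonresponse; partial identification; semiparametric maximum likelihood.

\section{Introduction}

This paper determines when a population proportion under nonresponse is estimated efficiently by fitting a latent distribution that the data cannot identify. Stratum $i$, $i=1,\dots,n$, has an unobserved parameter $\theta_i$, and these are i.i.d.\ from $G$. In a stratum with parameter $\theta=(\pi,p_1,\dots,p_d)$, each of $\kappa$ people independently responds with probability $\pi$, and a respondent gives answer $j$ with probability $p_j$. We see the vector $Y_i$ of answer counts in every stratum, including the empty ones. The target is $\eta_G=\E_G\eta(\theta)$ with $\eta(\theta)=p_1$. The estimator is $\eta_{\hat G}$, where $\hat G$ is a semiparametric maximum likelihood estimator (SPMLE) of $G$.

For $d=2$ this is the binomial model of Greenshtein and Ritov (2022, 2026). In it $\hat G$ need not be unique, and in general neither $G$ nor $\eta_G$ is identified. Those authors nevertheless found the plug-in to be unexpectedly accurate. They ask why, and they advocate it as an efficient method. Their general theorem on functionals gives consistency for identified ones, so it does not cover this case. A small example shows one reason for the accuracy.

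\begin{example}\label{ex:first}
Let $\kappa=2$, let $K$ be the number of respondents, and let $X$ of them give answer $1$. With $0/0=0$,
\[
\E_\theta(-2)^K=(1-3\pi)^2,\qquad \E_\theta\Bigl[\frac XK\{1-(-2)^K\}\Bigr]=p_1-p_1(1-3\pi)^2 .
\]
The law of the data therefore confines $\eta_G$ to an interval of length $\E_G(1-3\pi)^2$. If $\pi\sim Be(1,4)$ this length is $2/5$, although $2/3$ of the strata are empty.
\end{example}

A narrow identified set does not by itself make the SPMLE accurate. When $\kappa$ is large, the fit has about $\kappa^{d/2}$ effective parameters, possibly many more than $n$. The functional, moreover, is singular at $\pi=0$, where there are few observations. We show that the SPMLE overcomes both difficulties, up to a definite dimension.

Assume $G(\pi\le x)\le Ax^\alpha$ for all $x$, and put
\[
\kappa_*=\kappa\min(\kappa,\log n),\qquad \bar\eta_n=\frac1n\sum_{i=1}^n\eta(\theta_i).
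\]
Thus $\bar\eta_n$ is the estimator of an oracle who sees the latent variables. Our main result is that, if $d\le3$ or $\alpha<1$, every SPMLE satisfies
\[
\E|\eta_{\hat G}-\bar\eta_n|\le C\bigl(\kappa_*^{-\alpha}+n^{-1/2-c}\bigr)
\]
for all $n\ge3$ and $\kappa\ge1$, with $c>0$. The fraction of empty strata can be of order $\kappa^{-\alpha}$, so maximum likelihood makes $\kappa$ contacts worth $\kappa_*$. No estimator does better in order. The restriction on $(d,\alpha)$ is necessary: for $d\ge4$ the SPMLE can have a bias of order $n^{-2/d}$ even when $\pi$ is bounded away from zero.

Polynomial corrections like that of Example \ref{ex:first} are known. Lee and Weidner (2021) use polynomials in the propensity score to bound treatment effects without overlap. The logarithmic gain from Chebyshev polynomials, and lower bounds by moment matching, are familiar from Wu and Yang (2019). Polyanskiy and Wu (2019) give a general minimax theory for linear functionals, and Zeng et al.\ (2024) treat many strata under overlap. Our Lemma \ref{lem:poly} and Theorem \ref{th:lower} adapt these techniques. The procedures in those papers are designed for the functional at hand. The main work here concerns the unmodified SPMLE, which is given neither the functional nor $\alpha$.

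\section{Preliminaries}

\subsection{Basic definitions}

The parameter set is the product of $[0,1]$ and the simplex of probability vectors $p\in\mathbb R^d$, $d\ge2$. Write $\xi=\pi p$, $\xi_0=1-\pi$ and $\lambda=\kappa\pi$. The sample space $\mathcal Y$ consists of the count vectors $y=(y_1,\dots,y_d)$ with $K=\sum_jy_j\le\kappa$. Put $y_0=\kappa-K$, $X=y_1$ and $h_0(y)=X/K$, with $0/0=0$. Then
\[
f(y\mid\theta)=\kappa!\prod_{j=0}^d\frac{\xi_j^{y_j}}{y_j!},\qquad f_H(y)=\int f(y\mid\theta)\,dH(\theta).
\]
An SPMLE maximizes $\prod_if_H(Y_i)$ over all distributions $H$. Every bound below holds for an arbitrary choice of maximizer. We abbreviate $f=f_G$ and $\hat f=f_{\hat G}$. Expectations under $f$, under $\hat f$ and under the empirical distribution are denoted by $P$, $\hat P$ and $P_n$.

Fix $\alpha>0$ and $A>1$, and let
\[
\Ga=\{G:\ G(\pi\le x)\le Ax^\alpha\text{ for all }x\ge0\}.
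\]
The conditional law of $p$ given $\pi$ is unrestricted. An estimator $\tilde\eta$ is called \emph{efficient} along a sequence $\kappa=\kappa_n$ if
\[
\sqrt n\sup_{G\in\Ga}\E|\tilde\eta-\bar\eta_n|\to0 .
\]
For fixed $G\in\Ga$, $\sqrt n(\tilde\eta-\eta_G)$ is then asymptotically normal with mean zero and variance $\mathrm{Var}_G\,\eta(\theta)$. This is the nonparametric bound when the $\theta_i$ are observed.

Throughout, $n\ge3$, $N=n\kappa$, $L=\log N$ and $\tau=N^{-d-3}$. Note that $|\mathcal Y|\le N^d$. The positive constants $c,C$ depend only on $d,\alpha,A$ unless stated otherwise. We write $u\preceq v$ for $u\le CL^Cv$.

For $z\ge1$, the binomial law of $K$ gives
\begin{equation}\label{eq:bin}
\E_\theta e^{-K/z}\le e^{-\lambda/(2z)},\qquad \E_\theta\frac1{K+z}\le\min\Bigl(\frac1z,\frac1\lambda\Bigr)\le\frac2{\lambda+z}.
\end{equation}
Let $\mu(z)=(z/\kappa)^\alpha$ and $\alpha'=\min(\alpha,1)$. Integrating by parts, we get for $G\in\Ga$
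\begin{equation}\label{eq:mass}
Pe^{-K/z}\le C\mu(z),\qquad P\frac1{K+1}\preceq\kappa^{-\alpha'},\qquad P\frac1{K+z}\le \frac{C\mu(z)}z\ \text{ if }\alpha<1 .
\end{equation}

\subsection{The SPMLE: a brief review}

The estimator originates with Kiefer and Wolfowitz (1956). Its first-order conditions are treated by Laird (1978) and Lindsay (1995). Global Hellinger rates for $\hat f$ follow from entropy bounds; see van de Geer (2000), Ghosal and van der Vaart (2001) and Zhang (2009). For binomial mixtures, Vinayak et al.\ (2019) combine a global bound with polynomial approximation. They obtain the Wasserstein rate $\kappa_*^{-1/2}$ for $\kappa$ up to a small power of $n$. Zhang and Volgushev (2026) prove adaptation to finitely supported $G$ in Gaussian and Poisson mixtures.

In our model the global bound loses a factor $\kappa^{d/4}$ against $n^{-1/2}$, so it cannot yield efficiency on its own. We combine it with the likelihood equations for the locations of the atoms, and with a bound local to small $K$. Local bounds for Gaussian and Poisson mixtures have recently been obtained through cutoff functions and functional inequalities (arXiv:2612.29396). Our localization uses instead the closure of the model under exponential tilting.

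\subsection{Overview}

\begin{enumerate}
\item Section \ref{sec:eq} shows that $P_n-\hat P$ acts only on the second-order Taylor remainder of a statistic. For $X/K$ this remainder has size about $1/K$.
\item Section \ref{sec:local} bounds the error of $\hat f$ on $\{K\le x\}$ in terms of the local dimension $x^{d/2}$. Strata with $K\approx x$ then contribute noise of order at most $x^{-1}(x^{d/2}/n)^{1/2}$, up to logarithms. This decreases in $x$ exactly when $d<4$.
\item Section \ref{sec:id} bounds the identified set.
\item Theorems \ref{th:main} and \ref{th:lower}, Sections \ref{sec:main} and \ref{sec:lower}, are the upper bound for the SPMLE and the lower bound for all estimators.
\item Theorem \ref{th:fail}, Section \ref{sec:fail}, shows the failure for $d\ge4$. Corollary \ref{cor} gives the resulting classification.
\item Theorem \ref{th:smooth}, Section \ref{sec:smooth}, treats smooth functionals.
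\end{enumerate}

\section{Examples}

\begin{example}
Two of the simulation settings of Greenshtein and Ritov (2026) have $\pi\sim Be(1,4)$, so $\alpha=1$, with $\kappa=2$ and $\kappa=5$. The probabilities of an empty stratum are $0.667$ and $0.444$, but the reported mean confidence widths are only $0.41$ and $0.24$. Apply Lemma \ref{lem:id} below to $(1-3\pi)^2$ and to $(1-\pi)(1-8\pi+12\pi^2)^2$. It bounds the lengths of the identified sets by $2/5$ and $4/21\approx0.19$.
\end{example}

\begin{example}
Suppose a fraction $\kappa^{-\alpha}/2$ of the strata have $\pi=1/\kappa$ and $p_1=1$, and the others have $\pi=1$ and $p_1=0$, where $\kappa\ge2$. The average of $X/K$ over nonempty strata has asymptotic bias of order $\kappa^{-\alpha}$. With two or three answers, Theorem \ref{th:main} bounds the error of the SPMLE by $C\kappa^{-2\alpha}$ once $\log n\ge\kappa$.
\end{example}

\begin{example}
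The same likelihood describes a panel of $n$ individuals, each with $\kappa$ conditionally i.i.d.\ outcomes in $d+1$ categories. Averaging $\phi(Y_i/\kappa)$ estimates $\E_G\phi(\xi)$ with an incidental parameter bias, in general of order $1/\kappa$. This is usually reduced by an explicit correction (Hahn and Newey, 2004). By Theorem \ref{th:smooth}, for $d\le3$ and $\phi\in C^{2J}$ the SPMLE needs no correction once $\kappa/n^{1/(2J)}\to\infty$.
\end{example}

\section{On the accuracy of the SPMLE and its functionals}

\subsection{The likelihood equations}\label{sec:eq}

Put $\omega_i(\theta)=f(Y_i\mid\theta)/\{n\hat f(Y_i)\}$, so that $\int\omega_i\,d\hat G=1/n$. The following conditions are classical. We give a proof that includes the boundary of the simplex.

\begin{lemma}\label{lem:kkt}
For all $\theta$, $\sum_i\omega_i(\theta)\le1$. On the support of $\hat G$,
\[
\sum_i\omega_i(\theta)=1,\qquad \sum_i\omega_i(\theta)Y_i=\kappa\xi .
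\]
Moreover $\hat f(Y_i)\ge\tau$ for all $i$.
\end{lemma}

\begin{proof}
Differentiating the log-likelihood toward a point mass at $\theta$ gives the inequality. The continuous function $\sum_i\omega_i$ has $\hat G$-integral one, so it equals one on the support. At a support point $\theta$, choose $\theta'$ with $\kappa\xi'=\sum_i\omega_i(\theta)Y_i$. By Jensen's inequality,
\[
1\ge\sum_{i:\,\omega_i(\theta)>0}\omega_i(\theta)\frac{f(Y_i\mid\theta')}{f(Y_i\mid\theta)}\ge\exp\{\kappa\,\KL(\xi'\Vert\xi)\},
\]
where the divergence is taken over all $d+1$ cells. Hence $\xi'=\xi$. Finally, a uniform $\xi$ makes $Y$ uniform on $\mathcal Y$. Thus $\max_\theta f(y\mid\theta)\ge N^{-d}$, and $\omega_i\le1$ gives $\hat f(Y_i)\ge N^{-d}/n$.
\end{proof}

Call a pair $(y,\theta)$ \emph{typical} if $f(y\mid\theta)\ge\tau^2$. We have $f(y\mid\theta)\le\exp\{-\kappa\KL(y/\kappa\Vert\xi)\}$, and the divergence dominates the squared Hellinger distance. So a typical pair has $\sum_j(\sqrt{y_j}-\sqrt{\kappa\xi_j})^2\le CL$. By the triangle inequality, $|\sqrt K-\sqrt\lambda|$ and $|\sqrt X-\sqrt{K\eta}|$ are at most $C\sqrt L$. Therefore
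\begin{equation}\label{eq:typ}
|K-\lambda|\le C\bigl(\sqrt{L\min(K,\lambda)}+L\bigr),\quad
|h_0-\eta|^2\le\frac{CL}{1+K},\quad
\Bigl|\frac y\kappa-\xi\Bigr|^2\le\frac{CL}\kappa .
\end{equation}

Call a family of functions $\psi_H$ on $\mathcal Y$, indexed by the mixing distributions $H$, \emph{tame} if the following holds. For each $y$, $\psi_H(y)$ is a nonrandom $CN^C$-Lipschitz function of at most $d+2$ integrals $\int a_j(\theta)f(y\mid\theta)\,dH(\theta)$, where the $a_j$ are nonrandom, free of $y$, and bounded by $C$.

\begin{lemma}\label{lem:second}
Let $h(y)$, $a(\theta)$ and $b(\theta)\in\mathbb R^d$ be nonrandom and bounded by $C$. Put $R(y,\theta)=h(y)-a(\theta)-b(\theta)\cdot y$. Suppose $|R(y,\theta)|\le\bar R(y)+CN^{-2}$ for typical pairs, with $\bar R\ge0$ nonrandom. Then there is a tame family $r_H$ with $|r_H|\le\bar R$ such that
\begin{align}
P_nh-\int(a+\kappa\,b\cdot\xi)\,d\hat G&=P_nr_{\hat G}+O(N^{-2}),\label{eq:s1}\\
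(P_n-\hat P)h&=(P_n-\hat P)r_{\hat G}+O(N^{-2}).\label{eq:s2}
\end{align}
\end{lemma}

\begin{proof}
Let $r_H(y)$ be the truncation to $[-\bar R(y),\bar R(y)]$ of
\[
\frac{\int R(y,\theta)f(y\mid\theta)\,dH(\theta)}{\max\{f_H(y),\tau\}}.
\]
This family is tame. Since $|R|\le C\kappa$, atypical pairs contribute at most $C\kappa\tau$ to the ratio. The truncation therefore changes it by $O(N^{-2})$.

Take $H=\hat G$. By Lemma \ref{lem:kkt}, the $P_n$-mean of the ratio equals the left side of \eqref{eq:s1}. Its $\hat P$-mean is $\hat Ph-\int(a+\kappa b\cdot\xi)\,d\hat G+O(N^{-2})$, because $\hat P(\hat f<\tau)\le N^{-3}$. Subtraction gives \eqref{eq:s2}.
\end{proof}

\subsection{On the local accuracy of $f_{\hat G}$}\label{sec:local}

The two lemmas of this section hold for every $G$.

\begin{lemma}\label{lem:emp}
Let $x\ge1$, and let $\psi_H$ be tame, with $|\psi_H|\le\ind\{K\le x\}$. With probability at least $1-N^{-2}$, simultaneously for all $H$,
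\[
|(P_n-P)\psi_H|\preceq\bigl(P\psi_H^2\cdot x^{d/2}/n\bigr)^{1/2}+x^{d/2}/n .
\]
\end{lemma}

\begin{proof}
Fix a large constant $B$. We first show that the functions $f(\cdot\mid\theta)\ind\{K\le x\}$ all lie within $N^{-B}$, in supremum norm, of one linear space of dimension $\preceq x^{d/2}$.

If $\lambda>2x+8BL$, the function is at most $e^{-\lambda/8}\le N^{-B}$. For the other $\theta$, the vector $u=(\sqrt{\xi_0},\dots,\sqrt{\xi_d})$ lies in a cap of radius $C\{(x+L)/\kappa\}^{1/2}$ on the $d$-dimensional unit sphere. Cover the cap by $\preceq x^{d/2}$ balls of radius $1/(8\sqrt\kappa)$ centered on the sphere. Extend the kernel to complex $u$ by
\[
F_u(y)=\Bigl(\sum_ju_j^2\Bigr)^{-\kappa}\kappa!\prod_j\frac{u_j^{2y_j}}{y_j!}.
\]
On the concentric complex balls of twice the radius, $F_u$ is analytic and
\[
\sum_y|F_u(y)|\le\Bigl(\frac{|\mathrm{Re}\,u|^2+|\mathrm{Im}\,u|^2}{|\mathrm{Re}\,u|^2-|\mathrm{Im}\,u|^2}\Bigr)^\kappa\le\Bigl(\frac{9\kappa+1}{9\kappa-1}\Bigr)^\kappa\le2 .
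\]
By Cauchy's estimates, the Taylor polynomial of degree $CL$ approximates $F_u$ within $N^{-B}$ on each small ball. It has at most $(CL)^{d+1}$ coefficients, which are functions of $y$. Restricted to $\{K\le x\}$, the coefficients from all the balls span the required space.

The integrals in the definition of tameness are bounded, and on $\{K\le x\}$ they lie within $CN^{-B}$ of this space. For $B$ large, a volume argument gives a $1/n$-net of $\{\psi_H\}$ in supremum norm whose log-cardinality is $\preceq x^{d/2}$. Bernstein's inequality and a union bound over the net finish the proof.
\end{proof}

For a weight $w\ge0$ on $\mathcal Y$ define
\[
\Gamma_w=\sum_yw\,\frac{(f-\hat f)^2}{f+\hat f},
\]
and write $\Gamma(z)$ when $w=\ind\{K\le z\}$. If $S=\sum_yw|f-\hat f|$, then $S^2\le\Gamma_w(2Pw+S)$ by Cauchy--Schwarz. Hence
\begin{equation}\label{eq:tv}
\sum_yw|f-\hat f|\le(2\Gamma_wPw)^{1/2}+\Gamma_w .
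\end{equation}

\begin{lemma}\label{lem:local}
There is a constant $C_1$ such that, for each $z\ge C_1L^2$, with probability at least $1-CN^{-2}$,
\[
\Gamma(\kappa)\preceq\frac{\kappa^{d/2}}n,\qquad
\Gamma(z)\preceq\frac{z^{d/2}}n+\frac{Pe^{-K/z}}{z^2}.
\]
\end{lemma}

\begin{proof}
Let $w=1$ or $w=e^{-K/z}$. The function $wf(\cdot\mid\theta)$ is a positive multiple of $f(\cdot\mid\theta')$, where $\theta'$ is obtained by tilting $\pi$. Thus $wf/Pw$ is a mixture density, and Lemma \ref{lem:kkt} gives $P_n(wf/\hat f)\le Pw$.

Put $v=(f-\hat f)/(f+\hat f)$. Since $2v\le f/\hat f-1$, we get $2P_n(wv)\le Pw-P_nw$. Also, $2P(wv)=\Gamma_w+Pw-\hat Pw$. Therefore
\begin{equation}\label{eq:basic}
\Gamma_w\le2(P-P_n)(wv)+(\hat P-P_n)w .
\end{equation}

Set $x=\kappa$ if $w=1$, and $x=4Lz$ otherwise. Let $\Delta=x^{d/2}/n$. With probability at least $1-N^{-2}$, all $f(Y_i)\ge\tau$. Multiplying $wv$ by $\ind\{f\ge\tau,\,K\le x\}$ then changes the first term of \eqref{eq:basic} by $O(N^{-2})$. The product belongs to a tame family, and $P(wv)^2\le\Gamma_w$. By Lemma \ref{lem:emp},
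\begin{equation}\label{eq:noise}
|(P-P_n)(wv)|\preceq(\Gamma_w\Delta)^{1/2}+\Delta .
\end{equation}
For $w=1$ the last term of \eqref{eq:basic} vanishes, and the first assertion follows. It implies the second when $z\ge\kappa$.

Now let $z<\kappa$ and $w=e^{-K/z}$. Apply Lemma \ref{lem:second} to $h=w$ with
\[
R=e^{-K/z}-e^{-\lambda/z}\Bigl(1-\frac{K-\lambda}z\Bigr).
\]
Consider a typical pair. If $K\le x$, then $|K-\lambda|\le CL\sqrt z\le Cz$, and Taylor's formula gives $|R|\le\epsilon w$ with $\epsilon=CL^2/z$. If $K>x$ and $C_1$ is large, then $\lambda\ge3Lz$ and $|R|\le CN^{-2}$. We may thus take $\bar R=\epsilon w\ind\{K\le x\}$, and $\epsilon\le1/2$ for large $C_1$.

Use \eqref{eq:tv} for $(\hat P-P)r_{\hat G}$ and Lemma \ref{lem:emp} for $r_H/\epsilon$. This gives
\[
|(\hat P-P_n)w|\le\epsilon(2\Gamma_wPw)^{1/2}+\tfrac12\Gamma_w+CL^C\{\epsilon(\Delta Pw)^{1/2}+\Delta\}.
\]
Together with \eqref{eq:basic} and \eqref{eq:noise}, it yields $\Gamma_w\preceq\Delta+\epsilon^2Pw$. Finally $\Gamma(z)\le e\,\Gamma_w$.
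\end{proof}

\subsection{The identified set}\label{sec:id}

Let $\mathcal Q$ be the set of polynomials $Q$ of degree at most $\kappa$ that are nonnegative on $[0,1]$ and have $Q(0)=1$. Each can be written as $Q(\pi)=\E_\theta q(K)$ with $q(0)=1$. Since $\E_\theta(h_0\mid K)=\eta(\theta)$ for $K\ge1$, we have $\E_\theta\{h_0(1-q)\}=\eta(\theta)\{1-Q(\pi)\}$. Hence every mixing distribution $H$ satisfies
\begin{equation}\label{eq:bracket}
0\le\eta_H-\sum_yf_H\,h_0(1-q)\le\sum_yf_H\,q=\E_HQ(\pi).
\end{equation}

\begin{lemma}\label{lem:id}
The interval $\{\eta_H:f_H=f_G\}$ has length at most $\Lambda=\inf_{Q\in\mathcal Q}\E_GQ(\pi)$. Equality holds if $\pi$ and $p$ are independent under $G$.
\end{lemma}

\begin{proof}
The inequality follows from \eqref{eq:bracket}. For the equality we use the classical maximal mass construction (Karlin and Studden, 1966). The functional $S\mapsto\E_GS(\pi)-\Lambda S(0)$ is nonnegative on polynomials of degree at most $\kappa$ that are nonnegative on $[0,1]$. By the M.~Riesz extension theorem it is represented by a positive measure $\nu$. Take the product of $\nu$ and the law of $p$, and add an atom of mass $\Lambda$ at $(0,p')$. Under independence this distribution has marginal $f_G$, whatever $p'$ is.
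\end{proof}

\begin{lemma}\label{lem:poly}
For every $s>0$ there is $Q\in\mathcal Q$ such that $|q|\le6^s$, $q(k)=0$ for $k>s$, and
\[
\sup_{G\in\Ga}\E_GQ(\pi)\le C\bigl[\kappa\{1+\min(\kappa,s)\}\bigr]^{-\alpha}.
\]
In particular, the identified set has length at most $C\kappa^{-2\alpha}$ for $G\in\Ga$.
\end{lemma}

\begin{proof}
Fix an even integer $\beta>\alpha$. Let $j=\lfloor\min(\kappa/2,s)/\beta\rfloor$ and $m=\beta j$. If $j=0$, take $Q=(1-\pi)^\kappa$. Otherwise, with $T_j$ the Chebyshev polynomial, let
\[
S(u)=\Bigl\{\frac{1-T_j(1-2u)}{2j^2u}\Bigr\}^\beta=\sum_{k\le m}s_ku^k .
\]
Then $S\ge0$, $S(0)=1$ and $\sum|s_k|\le T_j(3)^\beta\le6^m$. On $[0,1]$ we have $S(u)\le\min\{1,(j^2u)^{-\beta}\}$.

Put $t=\pi/(1-\pi)$, $u=\kappa t/(7m)$ and $Q(\pi)=(1-\pi)^\kappa S(u)$. Then $q(k)=s_k\{\kappa/(7m)\}^k/\binom\kappa k$, so $|q(k)|\le6^m$. For $u\ge1$, use $(1+t)^\kappa\ge\binom\kappa{2m}t^{2m}\ge(7u/2)^{2m}$ to get
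\[
Q\le(6u)^m(7u/2)^{-2m}\le(2u)^{-m}\le C(j^2u)^{-\beta}.
\]
Thus $Q(\pi)\le C\min\{1,(j\kappa\pi)^{-\beta}\}$ on $[0,1]$. Its mean under $G\in\Ga$ is at most $C(j\kappa)^{-\alpha}$.
\end{proof}

\subsection{The error of the plug-in}\label{sec:main}

\begin{theorem}\label{th:main}
Suppose $d\le3$ or $\alpha<1$. For all $n\ge3$, all $\kappa\ge1$ and every choice of SPMLE,
\[
\sup_{G\in\Ga}\E|\eta_{\hat G}-\bar\eta_n|\le C\bigl(\kappa_*^{-\alpha}+n^{-1/2-c}\bigr).
\]
\end{theorem}

\begin{proof}
The error is at most one, so we may assume that $n$ is large. Apply Lemma \ref{lem:second} to $h_0$ with
\[
R=h_0-\eta-\frac{X-K\eta}{1+\lambda}=(h_0-\eta)\,\frac{1+\lambda-K}{1+\lambda}.
\]
For typical pairs $1+K\le CL(1+\lambda)$. By \eqref{eq:typ}, the resulting $r=r_{\hat G}$ satisfies
\begin{equation}\label{eq:r}
|r|\le CL^2/(1+K).
\end{equation}
Let $U$ be $P_nh_0-\bar\eta_n$ minus its mean. Since $\E(h_0-\eta)^2\le P(1+K)^{-1}$, \eqref{eq:mass} gives $\E|U|\preceq(n\kappa^{\alpha'})^{-1/2}$.

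\emph{Step 1: very large $\kappa$.} Suppose $\kappa^{\alpha'}\ge n^{2/3}$. Equation \eqref{eq:s1} reads $P_nh_0-\eta_{\hat G}=P_nr+O(N^{-2})$. Also $|Ph_0-\eta_G|\le P(K=0)$. By \eqref{eq:r} and \eqref{eq:mass},
\[
\E|\eta_{\hat G}-\bar\eta_n|\preceq\kappa^{-\alpha'}+(n\kappa^{\alpha'})^{-1/2}.
\]
Here $L\le C\log\kappa$, so the error is $O(n^{-3/5})$.

From now on $\kappa^{\alpha'}<n^{2/3}$, and hence $L\le C\log n$. Put $\rho=\kappa^{-\alpha}+n^{-1/2}$. Call a quantity \emph{negligible} if it is at most $Cn^{-c}\rho$. Powers of $L$ do not affect negligibility. For any fixed $a>0$, $\kappa^{-a}n^{-1/2}$ is negligible, as one sees by separating $\kappa\ge n^{1/(4\alpha)}$ from $\kappa<n^{1/(4\alpha)}$. In particular $\E|U|$ is negligible. We shall use Lemmas \ref{lem:emp} and \ref{lem:local} $O(L)$ times, and we discard the exceptional event, whose probability is $O(LN^{-2})$.

\emph{Step 2: decomposition.} Take $q$ from Lemma \ref{lem:poly}, with $s\le\log n$ to be chosen. Applying \eqref{eq:bracket} to both $\hat G$ and $G$ gives
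\begin{equation}\label{eq:dec}
|\eta_{\hat G}-\bar\eta_n|\le\E_GQ+|U|+2\cdot6^s\,\mathcal R,
\end{equation}
where
\[
\mathcal R=|(\hat P-P_n)h_0|+\sum_{K\le\log n}|\hat f-f|.
\]
The quantity $\mathcal R$ does not depend on $s$. We show that its mean, off the exceptional event, is negligible.

Partition $\mathcal Y$ into the shells $\{K\le1\}$ and $\{x/2<K\le x\}$, indexed by the powers of two $1\le x<2\kappa$. On shell $x$ we have $|r|\preceq1/x$, and $P(K\le x)\le C\mu(x)$. Use \eqref{eq:s2}. Bound the contribution of each shell to $(P_n-P)r$ by Lemma \ref{lem:emp}, and its contribution to $(\hat P-P)r$ by \eqref{eq:tv}. Shell $x$ then contributes to $\mathcal R$ an amount
\begin{equation}\label{eq:shell}
\preceq\frac{\{\mu(x)\gamma(x)\}^{1/2}+\gamma(x)}x,\qquad \gamma(x)=\Gamma(x)+\frac{x^{d/2}}n .
\end{equation}
This also covers the second term of $\mathcal R$, which involves only shells with $x\le2L$.

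\emph{Step 3: the bound on $\gamma(x)$.} We claim that
\begin{equation}\label{eq:g0}
\gamma(x)\preceq x^{d/2}/n+\gamma_0,
\end{equation}
where both $\gamma_0$ and $(\kappa^{-\min(\alpha,2)}\gamma_0)^{1/2}$ are negligible.

If $\alpha<2$, let $z_0$ be the least power of two exceeding $n^{1/(2d)}$. Lemma \ref{lem:local} at $z=\max(x,z_0)$ and \eqref{eq:mass} give \eqref{eq:g0} with
\[
\gamma_0=n^{-3/4}+\kappa^{-\alpha}z_0^{\alpha-2}.
\]
This is negligible, and so is $(\kappa^{-\alpha}\gamma_0)^{1/2}\le(\rho\gamma_0)^{1/2}$.

If $\alpha\ge2$, then $d\le3$, and $Pe^{-K/z}\le C(z/\kappa)^2$ for all $z\ge1$. The two bounds of Lemma \ref{lem:local}, at $z=\max(x,C_1L^2)$, give \eqref{eq:g0} with
\[
\gamma_0=\min(\kappa^{-2},\kappa^{3/2}/n)\le n^{-4/7}.
\]
Moreover $(\kappa^{-2}\gamma_0)^{1/2}\le\kappa^{-1/4}n^{-1/2}$. The claim is proved.

Since $\sum_x\mu(x)^{1/2}/x\preceq\kappa^{-\min(\alpha,2)/2}$, the total contribution of $\gamma_0$ to \eqref{eq:shell} is negligible.

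\emph{Step 4: the term $x^{d/2}/n$.} If $\alpha\ge1$, then $d\le3$, $\kappa<n^{2/3}$ and $\mu(x)\le Cx/\kappa$. The remaining part of \eqref{eq:shell} sums to at most
\[
C\sum_{x<2\kappa}\Bigl\{\frac{x^{1/4}}{(\kappa n)^{1/2}}+\frac{x^{1/2}}n\Bigr\}\le C\bigl(\kappa^{-1/4}n^{-1/2}+n^{-2/3}\bigr),
\]
which is negligible.

If $\alpha<1$, use \eqref{eq:shell} only for $x\le z_0$, where $x^{d/2}/n\le C\gamma_0$. By \eqref{eq:r}, the other shells together contribute $\preceq(P_n+\hat P)(K+z_0)^{-1}$. By \eqref{eq:bin}, Lemma \ref{lem:kkt} and Jensen's inequality,
\[
\hat P\frac1{K+z_0}\le\int\frac{2\,d\hat G}{\lambda+z_0}\le2\int\sum_i\frac{\omega_i}{K_i+z_0}\,d\hat G=2P_n\frac1{K+z_0}.
\]
By \eqref{eq:mass} the right side has mean at most $C\kappa^{-\alpha}z_0^{\alpha-1}$, which is negligible.

\emph{Step 5: the choice of $s$.} We have bounded the mean of $\mathcal R$ by $Cn^{-c_0}\rho$ for some $c_0\in(0,1)$. Take $s=(c_0/4)\log n$. Then $6^s\le n^{c_0/2}$ and $\E_GQ\le C\kappa_*^{-\alpha}$. The theorem follows from \eqref{eq:dec}, because $n^{-c}\kappa^{-\alpha}\le C\kappa_*^{-\alpha}$.
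\end{proof}

\subsection{A lower bound for all estimators}\label{sec:lower}

\begin{theorem}\label{th:lower}
For all $d\ge2$, $n\ge3$, $\kappa\ge1$, and every estimator $\tilde\eta$ with values in $[0,1]$,
\[
\sup_{G\in\Ga}\E|\tilde\eta-\eta_G|\ge c\bigl(n^{-1/2}+\kappa_*^{-\alpha}\bigr),\qquad
\sup_{G\in\Ga}|\E\tilde\eta-\eta_G|\ge c\kappa_*^{-\alpha}-\frac1n .
\]
\end{theorem}

\begin{proof}
Let $e_1,e_2$ be the first two unit vectors. Taking $\pi=1$ and $p\in\{e_1,e_2\}$ gives a Bernoulli model, and hence the term $n^{-1/2}$.

Let $m=\min(\kappa,\lceil2\log n\rceil)$ and $\delta=1/(30\kappa m)$, so that $\delta\asymp1/\kappa_*$. Let $0=u_0<\dots<u_m=1$ be the extremal points of $T_m(1-2u)$. Put $c_0=c_m=1/2$, and $c_j=1$ otherwise. Discrete orthogonality of the Chebyshev polynomials gives $\sum_j(-1)^jc_jS(u_j)=0$ whenever $\deg S<m$.

Let $\sigma$ be the signed measure with mass $(-1)^jc_j\delta/x_j$ at $x_j=\delta(1+m^2u_j)$. These points lie in $[\delta,m/(15\kappa)]$, and
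\[
\int x^l\,d\sigma=0,\qquad l=1,\dots,m .
\]
We have $m^2u_j\ge j^2$, and $m^2u_1\ge2$ if $m\ge2$. So $\sigma$ has total variation at most $2$. Its masses alternate in sign and decrease in size. The first is $1/2$ and the second has size at most $1/3$, so the total mass is at least $1/6$.

Put $\epsilon=\delta^\alpha/2$. Let $G_\pm$ assign the measure $\epsilon\sigma^\pm$ to $\pi$ on $\{p=e_1\}$, the measure $\epsilon\sigma^\mp$ on $\{p=e_2\}$, and the remaining mass to $(1,e_2)$. Then $G_\pm\in\Ga$ and $\eta_{G_+}-\eta_{G_-}\ge\delta^\alpha/12$.

The two marginals agree at $K=0$. For $k\ge1$ use
\[
\binom\kappa k\pi^k(1-\pi)^{\kappa-k}=\sum_{l\ge k}(-1)^{l-k}\binom lk\binom\kappa l\pi^l .
\]
It follows that
\[
\sum_y|f_{G_+}-f_{G_-}|\le2\sum_{m<l\le\kappa}\binom\kappa l\Bigl(\frac{2m}{15\kappa}\Bigr)^l\le2\sum_{m<l\le\kappa}e^{-l}\le\frac2{n^2}.
\]
The laws of the two samples are thus within $1/n$ in total variation. This gives the bound on the bias, and Le Cam's two-point inequality gives the bound on the risk.
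\end{proof}

When $m=\kappa$ the two marginals coincide. The order $\kappa^{-2\alpha}$ in Lemma \ref{lem:poly} is therefore attained in $\Ga$.

\subsection{Four or more answers}\label{sec:fail}

The SPMLE tends to merge nearby observations into one atom. If the typical nearby pair differs in $\pi$ and in $p_1$ in the same direction, merging raises the estimate. To prove this without computing $\hat G$, we use a comparison inequality. Put $\delta_i(\theta)=\kappa\KL(Y_i/\kappa\Vert\xi)$, so that $f(Y_i\mid\theta)$ is proportional to $e^{-\delta_i(\theta)}$.

\begin{lemma}\label{lem:comp}
Let $b_i(\theta)$ be bounded functions and $c_i$ positive numbers, with $\sum_ic_ie^{-\delta_i-b_i}\le1$ on the support of $\hat G$. Then for every mixing distribution $H$,
\[
\int\sum_i\omega_ib_i\,d\hat G\ge\frac1n\sum_i\log\Bigl(nc_i\int e^{-\delta_i}\,dH\Bigr).
\]
\end{lemma}

\begin{proof}
Write $\omega_i=e^{-\delta_i}/m_i$, with $m_i=n\int e^{-\delta_i}d\hat G$. On the support, Jensen's inequality gives
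\[
\sum_i\omega_i\{\log(c_im_i)-b_i\}\le\log\sum_ic_ie^{-\delta_i-b_i}\le0 .
\]
Integration proves the claim for $H=\hat G$, and $\hat G$ maximizes the right side.
\end{proof}

Feasible constants $c_i$ can be built as follows. Let $Z_1,\dots,Z_n\in\mathbb R^d$ be partitioned into groups $g$, and let $V(u)\ge|u|^2/4$ be a quadratic form. Define
\[
M_g=\max_z\sum_{i\in g}e^{-V(Z_i-z)},\qquad o_g=\sum_{i\in g}\sum_{j\notin g}e^{-|Z_i-Z_j|^2/16}.
\]
Then $1\le M_g\le|g|$, and
\begin{equation}\label{eq:feas}
\sum_g\sum_{i\in g}\frac{e^{-V(Z_i-z)}}{M_g(1+o_g)}\le1\qquad\text{for all }z .
\end{equation}
Indeed, let $F_g=M_g^{-1}\sum_{i\in g}e^{-V(Z_i-z)}\le1$. From $|Z_i-z|^2+|Z_j-z|^2\ge|Z_i-Z_j|^2/2$ we get $1+o_g\ge F_g^{1/2}\sum_{g'}F_{g'}^{1/2}$. Hence $\sum_gF_g/(1+o_g)\le1$.

\begin{theorem}\label{th:fail}
Let $d\ge4$. There are $C_0,c>0$ such that, for all large $n$ and all $\kappa\ge C_0n^{2/d}$, some $G\in\Ga$ satisfies
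\[
\E\eta_{\hat G}-\eta_G\ge c/\kappa
\]
for every choice of SPMLE. This $G$ depends on $n$ and $\kappa$, and under it $\pi\ge A^{-1/\alpha}$.
\end{theorem}

\begin{proof}
\emph{Coordinates.} Fix an interior point $\xi^*$ of the simplex with $\pi^*>A^{-1/\alpha}$. The parameters $\pi$ and $p$ are orthogonal for the Fisher information. So there are linear coordinates for $\xi-\xi^*$ in which the information of one trial at $\xi^*$ is the identity, and the differentials of $\pi$ and $\eta$ are positive multiples of the first and second coordinates. In these coordinates put
\[
z=\sqrt\kappa(\xi-\xi^*),\qquad Z_i=\sqrt\kappa(Y_i/\kappa-\xi^*).
\]
Let $\mathcal U$ be a small closed ball around $\xi^*$. For $t\in(0,1/4]$ and a suitable constant $b_0>0$, define
\[
b_i(\theta)=tb_0\kappa\,\{h_0(Y_i)-\eta\}\,(K_i/\lambda-1).
\]
When $\xi$ and $Y_i/\kappa$ are in $\mathcal U$, Taylor's formula gives
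\[
\delta_i\le V^+(Z_i-z),\qquad\delta_i+b_i\ge V^-(Z_i-z),
\]
where
\[
V^+(u)=(\tfrac12+\zeta)|u|^2,\qquad V^-(u)=(\tfrac12-\zeta)|u|^2+tu_1u_2 .
\]
Here $\zeta\to0$ as $\mathcal U$ shrinks. We take $\zeta\le1/8$, so that $V^-(u)\ge|u|^2/4$.

\emph{The distribution $G$.} Let $\epsilon\in(0,1)$ be small and $D$ large. Choose the $\lceil n/\epsilon\rceil$ sites of the lattice $D\mathbb Z^d$ nearest to the origin. Under $G$, let $z$ be a uniformly chosen site plus or minus $v=(1,1,0,\dots,0)$, with a fair sign. If $C_0$ is large, $\xi$ lies in the ball concentric with $\mathcal U$ and of half its radius. For small $\mathcal U$ this ensures $G\in\Ga$.

By Hoeffding's inequality, all $Y_i/\kappa$ lie in $\mathcal U$ outside an event of probability $Cne^{-c\kappa}=o(1/\kappa)$. We work outside that event. By Lemma \ref{lem:kkt}, $\hat G$ is supported in $\mathcal U$, and on its support $\sum_i\omega_iK_i\{h_0(Y_i)-\eta\}=0$. Therefore
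\[
\int\sum_i\omega_ib_i\,d\hat G=tb_0\kappa\,(\eta_{\hat G}-P_nh_0).
\]

\emph{The comparison.} Group the observations by their sites, and take the $c_i$ from \eqref{eq:feas} with $V=V^-$. Define
\[
M(a)=\max_{0\le s\le1}\bigl\{e^{-as^2}+e^{-a(1-s)^2}\bigr\}\in[1,2],\qquad a\ge0 .
\]
For a group $\{i,j\}$ with $u=Z_i-Z_j$, the function $e^{-V^\pm(Z_i-z)}+e^{-V^\pm(Z_j-z)}$ is maximized on the segment from $Z_i$ to $Z_j$. Its maximum is $M(V^\pm(u))$.

For each such pair, let $H$ put mass $1/n$ at a maximizer for $V^+$ and mass $1/n$ at its reflection in the midpoint. For every other $i$, let it put mass $1/n$ at $Z_i$. Then $n\int e^{-\delta_i}dH$ is at least $M(V^+(u))$ for members of a pair, and at least one otherwise. Lemma \ref{lem:comp} gives
\begin{equation}\label{eq:W}
tb_0\kappa\,(\eta_{\hat G}-P_nh_0)\ge\frac1n\sum_iW_i,
\end{equation}
where, with $g$ the group of $i$,
\[
W_i=\ind\{|g|=2\}\log\frac{M(V^+(u))}{M(V^-(u))}-\ind\{|g|\ge3\}\log|g|-o_g\ \le\ \log2 .
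\]

\emph{The mean of $W_1$.} Condition on $|g|=2$. As $\kappa\to\infty$ and $\mathcal U$ shrinks, the central limit theorem shows that $u$ converges in law, uniformly over the sites, to
\[
\tfrac12\mathcal N(0,2I)+\tfrac14\mathcal N(2v,2I)+\tfrac14\mathcal N(-2v,2I).
\]
The density of this law is proportional to $e^{-|u|^2/4}\{1+e^{-2}\cosh(u_1+u_2)\}$. The conditional mean of the first term of $W_1$ tends to
\[
\Phi(t)=\E\bigl\{\log M(|u|^2/2)-\log M(|u|^2/2+tu_1u_2)\bigr\}.
\]
The function $-\log M$ is Lipschitz, nondecreasing and not constant. Differentiate under the integral and drop the terms that are odd in $u_1$. This gives
\[
\Phi'(0)=c\int(-\log M)'(|u|^2/2)\,u_1u_2\sinh u_1\sinh u_2\,e^{-|u|^2/4}\,du>0 .
\]
Fix $t$ with $\Phi(t)>0$. Then fix $\mathcal U$ so that the conditional mean exceeds $\Phi(t)/2$ for large $\kappa$.

The variable $|g|-1$ is binomial with mean at most $\epsilon$. Hence the second term of $W_1$ has mean at most $\epsilon^2$ in size, and $\Pr(|g|=2)\to\epsilon e^{-\epsilon}$. Each $Z_i$ is uniformly sub-Gaussian around its site, so
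\[
\E o_g\le C\sum_{s\in D\mathbb Z^d,\ s\ne0}e^{-c|s|^2}.
\]
Choose $\epsilon$ small, then $D$ large, and then $C_0$. We obtain $\E W_1\ge c>0$ for large $n$. Since $Ph_0=\eta_G+O(e^{-c\kappa})$, taking expectations in \eqref{eq:W} proves the theorem.
\end{proof}

\begin{corollary}\label{cor}
Let $d\ge2$ and $\alpha>0$.
\begin{enumerate}
\item[(i)] The minimax mean absolute error over $\Ga$ is of order $n^{-1/2}+\kappa_*^{-\alpha}$, uniformly in $n$ and $\kappa$. An efficient estimator exists along $\kappa_n$ if and only if $\sqrt n\,\kappa_*^{-\alpha}\to0$.
\item[(ii)] The SPMLE plug-in is efficient along all such sequences if and only if $d\le3$ or $\alpha<1$.
\item[(iii)] It attains the minimax rate uniformly in $n$ and $\kappa$ if $d\le3$ or $\alpha<1$. It does not if $d\ge5$ and $\alpha\ge1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Pooling the answers $2,\dots,d$ gives the model with $d=2$ and the same $\pi$ and $\eta$. Also $\E|\bar\eta_n-\eta_G|\le n^{-1/2}$, and truncating an estimator to $[0,1]$ does not increase its error. So (i) follows from Theorems \ref{th:main} and \ref{th:lower}. The positive parts of (ii) and (iii) follow from Theorem \ref{th:main}.

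Let $d\ge4$ and $\alpha\ge1$. For $\kappa=\lceil C_0\sqrt n\rceil$ we have $\sqrt n\,\kappa_*^{-\alpha}\to0$, while Theorem \ref{th:fail} gives a bias of at least $c/\sqrt n$. For $d\ge5$ and $\kappa=\lceil C_0n^{2/d}\rceil$, the bias $c/\kappa$ is of larger order than $n^{-1/2}+\kappa_*^{-\alpha}$.
\end{proof}

The proof also supplies a remedy. With many possible answers, pool them into at most three before fitting $G$.

\subsection{Smooth functionals}\label{sec:smooth}

The threshold is not caused by the singularity of $p_1$ at $\pi=0$. In this section $\eta(\theta)=\phi(\xi)$.

\begin{theorem}\label{th:smooth}
(i) Let $\phi\in C^{2J}$ on the closed simplex, where $J\ge1$ is an integer. For every $G$, with $C$ depending only on $d$, $J$ and $\phi$,
\[
\E|\eta_{\hat G}-\bar\eta_n|\le C\bigl\{\kappa^{-J}+(n\kappa)^{-1/2}+L^C\kappa^{d/4-1}n^{-1/2}\bigr\}.
\]
If $d\le3$ and $\kappa^J/\sqrt n\to\infty$, this is $o(n^{-1/2})$.

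(ii) Let $\phi(\xi)=|\xi|^2$, and fix any $G$ under which $\xi$ has a bounded density. There are $C_0,c>0$, depending on $d$ and $G$, such that $\E\eta_{\hat G}-\eta_G\ge c/\kappa$ whenever $\kappa\ge C_0n^{2/d}$. In particular, the last assertion of (i) is false for $d\ge4$.
\end{theorem}

\begin{proof}
(i) We may assume $\kappa>2J$. We compare the plug-in with the iterated bootstrap bias correction (Hall and Martin, 1988). Let $\mathcal B\phi(\xi)=\E_\theta\phi(Y/\kappa)$. For a multi-index $\beta$ of order $l\le2J$,
\[
\partial^\beta\mathcal B\phi(\xi)=\frac{\kappa!}{(\kappa-l)!\,\kappa^l}\,\E\,\partial^\beta\phi\Bigl(\frac{Y'+S}\kappa\Bigr).
\]
Here $Y'$ is multinomial with $\kappa-l$ trials, and $S_j$ is a sum of $\beta_j$ independent uniform variables on $[0,1]$. The argument of $\partial^\beta\phi$ has mean $\xi+O(1/\kappa)$ and variance $O(1/\kappa)$. Hence $I-\mathcal B$ maps $C^{l+2}$ to $C^l$ with norm at most $C/\kappa$.

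Put $h(y)=\sum_{j<J}\{(I-\mathcal B)^j\phi\}(y/\kappa)$. Then, uniformly,
\[
h(y)=\phi(y/\kappa)+O(\kappa^{-1}),\qquad \E_\theta h=\phi(\xi)+O(\kappa^{-J}).
\]
Thus $\eta_{\hat G}=\hat Ph+O(\kappa^{-J})$ and $\E|P_nh-\bar\eta_n|\le C\{\kappa^{-J}+(n\kappa)^{-1/2}\}$.

Apply Lemma \ref{lem:second} with $R=h(y)-\phi(\xi)-\nabla\phi(\xi)\cdot(y/\kappa-\xi)$. By \eqref{eq:typ} we may take $\bar R=CL/\kappa$. With probability $1-O(N^{-2})$ we obtain
\[
|(P_n-\hat P)h|\preceq\kappa^{-1}(\kappa^{d/2}/n)^{1/2}.
\]
This is immediate if $\kappa^{d/2}>n$. Otherwise it follows from Lemma \ref{lem:emp}, the first bound of Lemma \ref{lem:local}, and \eqref{eq:tv}.

(ii) Put $z=\sqrt\kappa\,\xi$ and $Z_i=Y_i/\sqrt\kappa$. Pinsker's inequality gives $\delta_i\ge|Z_i-z|^2/2$. Use Lemma \ref{lem:comp} with $b_i=-|Z_i-z|^2/4$ and with $H$ the empirical distribution of the $Y_i/\kappa$. Take the $c_i$ from \eqref{eq:feas} with singleton groups and $V(u)=|u|^2/4$. Together with Lemma \ref{lem:kkt}, this gives
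\[
\kappa\bigl(P_n|y/\kappa|^2-\eta_{\hat G}\bigr)=\int\sum_i\omega_i|Z_i-z|^2\,d\hat G\le\frac4n\sum_{i\ne j}e^{-|Z_i-Z_j|^2/16}.
\]
By Hoeffding's inequality and the bound on the density, the right side has mean at most $Cn\kappa^{-d/2}$. On the other hand, $\kappa(P|y/\kappa|^2-\eta_G)=\E_G\sum_{j\ge1}\xi_j(1-\xi_j)$ is a positive constant. Taking $C_0$ large proves the bound. For the last claim, take $J=2$ and $\kappa=\lceil C_0\sqrt n\rceil$.
\end{proof}

The functional in (ii) is identified, and has an unbiased estimator, for every $\kappa\ge2$. Identifiability alone therefore does not make the plug-in efficient when $\kappa$ grows with $n$.

\section{Future work on the critical dimension and on confidence intervals}

For $d=4$ and $\alpha\ge1$ we have shown that efficiency fails. We have not determined whether the minimax rate survives.

When the plug-in is efficient and $\mathrm{Var}_G\,\eta(\theta)>0$, normal intervals around it are asymptotically valid. Our results do not establish the coverage of the profile likelihood interval of Greenshtein and Ritov (2026), which matters most when $\kappa_*^{-\alpha}$ dominates $n^{-1/2}$. Unequal sample sizes, weighted averages, and the truncated case in which empty strata go unrecorded are also not covered.

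\bigskip
{\bf\Large References:}
\begin{list}{}{\setlength{\itemindent}{-1em}\setlength{\itemsep}{0.4em}}
\item Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. {\it Ann. Statist.} 29, 1233--1263.
\item Greenshtein, E. and Ritov, Y. (2022). Generalized maximum likelihood estimation of the mean of parameters of mixtures. With applications to sampling and to observational studies. {\it Electron. J. Stat.} 16, 5934--5954.
\item Greenshtein, E. and Ritov, Y. (2026). Empirical Bayes estimation of the mean of a function of the latent variable with applications to the treatment of nonresponse. arXiv:2607.07516.
\item Hahn, J. and Newey, W. (2004). Jackknife and analytical bias reduction for nonlinear panel models. {\it Econometrica} 72, 1295--1319.
\item Hall, P. and Martin, M. A. (1988). On bootstrap resampling and iteration. {\it Biometrika} 75, 661--671.
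\item Karlin, S. and Studden, W. J. (1966). {\it Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience.
\item Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. {\it Ann. Math. Statist.} 27, 887--906.
\item Laird, N. (1978). Nonparametric maximum likelihood estimation of a mixing distribution. {\it J. Amer. Statist. Assoc.} 73, 805--811.
\item Lee, S. and Weidner, M. (2021). Bounding treatment effects by pooling limited information across observations. arXiv:2111.05243.
\item Lindsay, B. G. (1995). {\it Mixture Models: Theory, Geometry and Applications}. IMS.
\item {\it Local statistical adaptation of the nonparametric maximum likelihood estimator in mixture models} (2026). Preprint, arXiv:2612.29396.
\item Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
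\item van de Geer, S. (2000). {\it Empirical Processes in M-Estimation}. Cambridge University Press.
\item Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. {\it Proc. ICML}, PMLR 97.
\item Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. {\it Ann. Statist.} 47, 857--883.
\item Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
\item Zhang, C.-H. (2009). Generalized maximum likelihood estimation of normal mixture densities. {\it Statist. Sinica} 19, 1297--1318.
\item Zhang, Y. and Volgushev, S. (2026). Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087.
\end{list}

\end{document}
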